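# CAN SPLITTING THRESHOLDS BE CHOSEN WITHOUT KNOWING THE RATES? THE CASE OF JACKSON NETWORKS

Claude

*Autonomous unpublished manuscript*

The thresholds used in multilevel splitting are often drawn from the layout of a model, with no regard for its rates. We determine when this can succeed for the probability that a stable Jackson network of single-server stations reaches an increasing polyhedral set $bB$ before it empties. The thresholds may be arbitrary nested sets of states. The splitting factors, one per threshold, are set before the run and may be tuned to the true service rates. Cost is work-normalized relative variance as $b\to\infty$. A single choice of thresholds is asymptotically efficient for all service rates if and only if the convex hull of $B$ is cut from the orthant by one hyperplane whose weights never increase along a route. The obstacle is a bend in the most likely overflow path: among the rates for which this path bends, any given thresholds are efficient only on a set of measure zero. If the rates are known to within a small $\varepsilon$ of a generic nominal value, the best worst-case cost is polynomial when the path is straight. When it bends, that cost is $\exp(\Theta(\varepsilon^2b))$, up to polynomial factors.

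*Subject classifications:* Simulation, efficiency: choice of thresholds in splitting. Queues, networks: overflow probabilities.

## INTRODUCTION

Buffer overflows in a well-designed network are too rare to be estimated by ordinary simulation. Multilevel splitting places nested thresholds between the empty state and the overflow set, and clones a simulated path each time it reaches a new one. Unlike importance sampling, it leaves the dynamics untouched, so one may hope to use it with little analysis of the model.

The user must choose the splitting factors and the thresholds. Glasserman et al. (1999) showed, for a class of models with boundedly many entry states per threshold, that the factors should hold the expected number of surviving paths steady. Such factors depend only on the probabilities of reaching the thresholds, which pilot runs can estimate. The thresholds are sets in a multidimensional space and are harder to learn, so they are often drawn from the layout of the model alone. Automated tools, for instance, rank a state by the least number of transitions separating it from the rare set, whatever their rates (Budde et al. 2019, Dengler et al. 2026).

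The existing theory of thresholds takes the rates as given. Glasserman et al. (1998) proved that thresholds must be consistent with the most likely path to the rare set, and Garvels et al. (2002) designed thresholds by time reversal. Dean and Dupuis (2009) characterized efficient designs through subsolutions of a Hamilton–Jacobi equation; Cérou et al. (2022) give related conditions for adaptive splitting of diffusions. For overflow of a group of stations in a Jackson network, Blanchet et al. (2011) proved that the level sets of the product-form distribution give polynomial cost. These results tell us whether given thresholds suit given rates, and how to build thresholds from the rates. We know of no earlier answer to the question whether one well-chosen family of thresholds could serve many rates at once.

That question is raised by an experiment in §4.3 of Glasserman et al. (1999). Two queues are in tandem, the rare event is that the second reaches length $b$, and the thresholds are placed on the second queue. With utilizations $(0.25,0.5)$ the estimates are good. With the same thresholds and utilizations $(0.75,0.5)$, the estimate at $b=100$ is about one fortieth of the true value. Were the thresholds badly chosen, or would every fixed choice have failed somewhere? We show that every fixed choice fails to be asymptotically efficient at almost all rates that make the first queue the bottleneck.

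We work with Jackson networks, increasing polyhedral overflow sets, and splitting with factors set before the run. Apart from a null set, the service rates fall into two open regions. In the *straight* region the most likely overflow path follows a coordinate axis. In the *bent* region it starts along an axis and then turns. There are three main results.

- Any fixed thresholds are efficient on at most a null subset of the bent region, even if the factors are optimized separately for each rate vector (Theorem 3).
- Thresholds that serve all service rates exist exactly when a simple condition on the overflow set and the routing graph holds (Theorem 4). When each station has its own buffer and any overflow counts, the condition is that buffers never get smaller along a route.
- Suppose the rates are known to within a small $\varepsilon$. Around a straight rate vector, polynomial cost is attainable with $\varepsilon$ fixed. Around a bent one, it is attainable if and only if $\varepsilon=O(\sqrt{(\log b)/b})$. With two or more stations, the product-form thresholds need $\varepsilon=O((\log b)/b)$ in both cases (Theorem 5).

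The negative results have a short explanation. The rates determine where a bent path turns, and they independently determine how hard it is to fill one station relative to another. We can therefore find two rate vectors, and an initial stretch of the most likely path of each, with the following property: under its own rates, each stretch is harder to complete than any point of the other is to reach. Nested thresholds must rank one stretch at least as high as the other. Under one of the two rate vectors, the effort then goes to the wrong stretch. This argument needs no regularity of the thresholds.

Section 1 defines the model and the cost. Sections 2 and 3 treat unknown rates, and §4 treats approximately known rates. Section 5 gives examples, and §6 discusses limitations. Three lemmas about the network are proved in the appendix.

## 1. THE MODEL AND THE ESTIMATOR

### 1.1. The Network

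Consider an open Jackson network with $d$ single-server stations and external arrival rates $\lambda_l\ge0$. Its routing matrix $\mathbf P=(p_{lj})$ has zero diagonal and spectral radius less than one. The throughputs solve $\Lambda=\lambda+\mathbf P^{\mathsf T}\Lambda$ and are assumed positive. These data are fixed. The vector $\mu$ of service rates ranges over the stable region, where $\mu_l>\Lambda_l$ for all $l$. Put
$$\rho_l=\Lambda_l/\mu_l,\qquad a_l=-\log\rho_l,\qquad \delta=\mu-\Lambda,\qquad \nu(x)=e^{-a\cdot x}.$$
The queue-length process $X$ has invariant measure $\nu$ (Kelly 1979). It starts empty unless a subscript says otherwise, and $T$ is the time of its first jump into the empty state. We write $|x|$ for the $\ell_1$ norm and $e_l$ for the unit vectors.

Let $B\subset\mathbb R_+^d$ be a nonempty finite union of closed polyhedra that excludes the origin and is increasing, meaning that $B+\mathbb R_+^d=B$. Its convex hull is $\mathrm{conv}(V)+\mathbb R^d_+$, where $V\subset B$ is the finite set of vertices of the hull. Let $B_b=bB\cap\mathbb Z^d$, and define
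$$\gamma=P(X\text{ enters }B_b\text{ before }T),\qquad \theta=\min_{v\in V}a\cdot v .$$

Throughout, $b$ is a sufficiently large integer, and $C$ and $\kappa$ are positive constants that may change from line to line. These constants, and the meaning of "sufficiently large," do not depend on the thresholds or the factors. They can be chosen uniformly on compact subsets of whichever set of rate vectors is under discussion.

Call a vector $c\ge0$ *route-monotone* if $c_l\ge c_j$ whenever $p_{lj}>0$. The vector of ones is always route-monotone.

**LEMMA 1.** *For every state $x$:*

*(i) $E_xT\le C(1+|x|)$.*

*(ii) $\nu(x)/(C(1+|x|))\le P(X\text{ visits }x\text{ before }T)\le C\nu(x)$.*

*(iii) If $c$ is route-monotone, then for all $s$,*
$$P_x(c\cdot X_t\ge c\cdot x+s\text{ for some }t<T)\le C(1+|x|)\,\nu\{y:c\cdot y\ge s\}.$$

Counting lattice points gives, for all real $s$,
$$\sum_{x:\,a\cdot x\ge s}(1+|x|)\nu(x)\le C(1+|s|)^de^{-s}.\tag{1}$$
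The set $B_b$ lies in $\{a\cdot x\ge\theta b\}$ and contains $\lceil bv\rceil$ for each $v\in V$. Lemma 1(ii) therefore yields
$$b^{-C}e^{-\theta b}\le\gamma\le b^Ce^{-\theta b}.\tag{2}$$

### 1.2. Splitting and Its Cost

A *threshold system* $\mathcal D$ specifies, for each $b$, finitely many nested sets
$$\mathbb Z_+^d=D_0\supseteq D_1\supseteq\cdots\supseteq D_n=B_b .$$
Their number and shape are unrestricted. The *index* of a state $x$ is the largest $k$ with $x\in D_k$. Let $\tau_k$ be the entrance time to $D_k$, and let $A_k=\{\tau_k<T\}$.

The simulation begins with one path in the empty state. At stage $k$, each path that has reached $D_{k-1}$ is replaced by a number of subpaths drawn independently from the law of $R_k$. Each subpath runs until it is in $D_k$ or the network empties. The factors $R_k$ are nonnegative integer random variables with positive means and finite variances. Put $m_k=ER_1\cdots ER_k$. The estimator $Y$ is the number of paths reaching $D_n$, divided by $m_n$. Its work $w$ is the expected number of subpaths plus the expected number of simulated transitions.

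The *cost* of $\mathcal D$ at $\mu$ is
$$K_b(\mathcal D,\mu)=\inf_{R_1,\dots,R_n}\frac{w\,\mathrm{Var}(Y)}{\gamma^2}.$$
Thus the factors are allowed to depend on $\mu$. We call $\mathcal D$ *efficient at* $\mu$ if $b^{-1}\log K_b(\mathcal D,\mu)\to0$. By (2), this says that suitable factors meet the work-normalized criterion of Glasserman et al. (1999, Equation (3)).

Let $h(x)=P_x(A_n)$ and $H_k=E[h(X_{\tau_k})^2;A_k]$. The variable $h(X_{\tau_k})1_{A_k}$ is the conditional probability of $A_n$ given the history up to $\tau_k\wedge T$. Hence $H_k$ is nondecreasing, with $H_0=\gamma^2$ and $H_n=\gamma$. The next lemma rests on the usual variance decomposition for splitting.

**LEMMA 2.** *(i) For $1\le k\le n$, $K_b(\mathcal D,\mu)\ge P(A_{k-1})H_k/(3\gamma^2)$.*

*(ii) If each $R_k$ is supported on two consecutive integers, then $\mathrm{Var}(Y)\le\sum_{k=1}^n H_k/m_k$.*

**PROOF.** The sum of a function $g\ge0$ over the entry states of all simulated paths reaching $D_k$ has mean $m_kE[g(X_{\tau_k});A_k]$. With $g=h$, this sum divided by $m_k$ is a martingale in $k$ that starts at $\gamma$ and ends at $Y$. Adding the variances of its increments gives
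$$\mathrm{Var}(Y)=\sum_{k=1}^n\frac1{m_k}\Big(H_k-H_{k-1}+\frac{\mathrm{Var}(R_k)}{ER_k}H_{k-1}\Big).$$
In case (ii) we have $\mathrm{Var}(R_k)\le ER_k$, and the bound follows.

For (i), let $\bar m=\max(m_1,\dots,m_k)$. Then $\mathrm{Var}(Y)\ge(H_k-\gamma^2)/\bar m$ and $w\ge\bar mP(A_{k-1})$, so
$$K_b\ge P(A_{k-1})(H_k/\gamma^2-1).$$
Apply this at the first $k$ with $P(A_k)\le1/2$. Since $H_k\ge\gamma^2/P(A_k)$, we get $K_b\ge1/2$. Hence, for every $k$, $3K_b\ge K_b+1\ge P(A_{k-1})H_k/\gamma^2$. □

## 2. THRESHOLDS THAT SERVE ALL RATES

All our upper bounds use thresholds built from a function $W$:
$$D_k=\{x:W(x)\ge k\}\cup B_b\quad(1\le k<n),\qquad D_n=B_b.\tag{3}$$
The true rates enter only through a rescaling $\psi$ of $W$, which sets the factors.

**LEMMA 3.** *Let $W$ and $\psi$ be $C$-Lipschitz and vanish at zero, with $\psi$ nondecreasing. Suppose that $n\le Cb$, $|\psi(n)-\theta b|\le C$ and $0\le L\le Cb$. Suppose also that, for all $x$,*
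$$\psi(W(x))\le a\cdot x+L,\tag{4}$$
$$\nu(x)h(x)^2\le(b+|x|)^C\gamma^2e^{\psi(W(x))+L}.\tag{5}$$
*Then the cost of the thresholds (3) is at most $b^{C}e^{2L}$.*

**PROOF.** Choose each $R_k$ on two consecutive integers so that $m_k=e^{\psi(k)}$. Transition rates are bounded, so by Lemma 1 the work at stage $k$ is at most
$$m_k\gamma+Cm_k\sum_{x:\,W(x)\ge k-1}(1+|x|)\nu(x).$$
By (4), the states in this sum satisfy $a\cdot x\ge\psi(k-1)-L$. Hence (1) and (2) give $w\le b^Ce^L$.

For $k<n$, the state through which $D_k$ is entered has $W\le k+C$. Thus
$$H_k\le C\sum_{x:\,W(x)\le k+C}\nu(x)h(x)^2 .$$
States with $a\cdot x>3\theta b$ contribute at most $b^C\gamma^2$. There are at most $b^C$ others, and by (5) each contributes at most $b^C\gamma^2m_ke^L$. Also $H_n=\gamma\le b^C\gamma^2m_n$. Lemma 2(ii) now gives $\mathrm{Var}(Y)\le b^C\gamma^2e^L$. □

**THEOREM 1.** *Let $c$ be route-monotone, with $B\subseteq\{x:c\cdot x\ge1\}$. The thresholds (3) with $W(x)=c\cdot x$ and $n=b$ have cost at most $b^C$ at every $\mu$ for which $\theta c\le a$. If $\mathrm{conv}(B)=\{x\ge0:c\cdot x\ge1\}$, this covers every $\mu$.*

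**PROOF.** Take $\psi(t)=\theta t$ and $L=0$. Then (4) follows from $\theta c\le a$. Lemma 1(iii) and (1) give
$$h(x)\le(b+|x|)^Ce^{-\theta(b-c\cdot x)}.$$
Together with (2) and $\nu(x)\le e^{-\theta c\cdot x}$, this proves (5). In the last case $\theta=\min\{a_l/c_l:c_l>0\}$, so $\theta c\le a$ always holds. □

This is the easy half of the problem. In the language of Dean and Dupuis (2009), it exhibits an affine subsolution whose level sets do not move with the rates. We show next that when the hull of $B$ is not of this form, no thresholds of any shape serve all rates.

## 3. RATES THAT CANNOT SHARE THRESHOLDS

### 3.1. The Most Likely Path

Following Anantharam et al. (1990), we find the most likely overflow path by letting the time-reversed network drain. The reversed process $\tilde X$ is a Jackson network with the same $\mu$ and $\Lambda$, and with routing probabilities $\tilde p_{lj}=\Lambda_jp_{jl}/\Lambda_l$ (Kelly 1979). Put $\mathbf Q=\mathbf I-\tilde{\mathbf P}^{\mathsf T}$. This matrix does not depend on $\mu$.

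Suppose that a unique $v\in V$ attains $\theta$. For $t\ge0$, define $z(t)$ and $\phi(t)$ by
$$z(t)=\min\{t\delta,\ v+\tilde{\mathbf P}^{\mathsf T}z(t)\},\qquad\phi(t)=v-\mathbf Qz(t),\tag{6}$$
with the minimum taken componentwise. The appendix shows that $\phi$ is the fluid limit of $\tilde X$ started from $v$. Station $l$ works at full capacity until time
$$t_l=\sup\{t:z_l(t)=t\delta_l\}$$
and is empty afterwards.

Call $\mu$ *straight* if $v$ is unique and exactly one $t_l$ is positive. Call $\mu$ *bent* if $v$ is unique and there are stations $i$ and $j$ such that
$$t_i>t_j>0,\qquad t_j>t_l\ \text{ for }l\ne i,j,\qquad\rho_i\ne\rho_j .$$
Let $q_{li}$ be the probability that a customer at station $l$ of the original network later visits station $i$.

**LEMMA 4.** *(i) The straight and the bent rate vectors form open sets whose union has full measure. A vector $\mu$ is straight if and only if $v$ is unique, lies on some axis $i$, and*
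$$q_{li}(\rho_i^{-1}-1)<\rho_l^{-1}-1\quad\text{for all }l\ne i.\tag{7}$$

*(ii) For straight or bent $\mu$, the range of $\phi$ is a polygonal curve from $0$ to $v$. It has a $C$-Lipschitz parametrization $\Phi(s)$, $0\le s\le\theta$, with $a\cdot\Phi(s)=s$. While $v$ is unchanged, $\phi$ is locally Lipschitz in $\mu$ in the supremum norm.*

*(iii) Let $\mu$ be bent, and put $f(x)=a\cdot x/a_i$ and $r=a_j/a_i$. There are numbers $0<u<\bar u$ with the following property. The point of $\Phi$ at which $f=s$ is $se_i$ if $s\le u$. If $u\le s\le\bar u$, it lies in the $(i,j)$-plane and has $j$th coordinate at least $\kappa(s-u)$.*

*(iv) Near a bent vector, $v$, $i$ and $j$ are constant and $\bar u-u$ is bounded away from zero. Moreover $r$, $u$ and $(\mu_l)_{l\ne i,j}$ form a smooth coordinate system there.*

Thus $u$ locates the first turn, and $r$ is the price of a customer at station $j$ in units of customers at station $i$. Part (iv) says that the two can be varied independently.

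Let $\Delta(x)$ be the distance from $x$ to the curve $b\Phi$. Put $\omega(t)=t$ if $\mu$ is straight, and $\omega(t)=\min(t,t^2/b)$ if $\mu$ is bent.

**LEMMA 5.** *Let $\mu$ be straight or bent.*

*(i) For all $x$, $\nu(x)h(x)\le(b+|x|)^C\gamma\,e^{-\kappa\omega(\Delta(x))}$.*

*(ii) There is a constant $C_0$ such that, with probability at least $b^{-C}\gamma$, the process $X$ reaches $\lceil bv\rceil$ before $T$ without leaving the tube $N=\{x\in\mathbb Z_+^d:\Delta(x)\le C_0\sqrt b\}$.*

For $0\le s<\theta b$, write $N(s)=\{x\in N:a\cdot x\le s\}$ for an initial stretch of the tube. By Lemma 4(ii),
$$|x-b\,\Phi(a\cdot x/b)|\le C\sqrt b\qquad\text{for }x\in N(s).\tag{8}$$

### 3.2. A Necessary Condition

The next lemma shows that it is expensive to rank an easily reached state as highly as a long stretch of the tube. It is a quantitative version, for arbitrary thresholds, of the consistency principle of Glasserman et al. (1998).

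**LEMMA 6.** *Let $\mu$ be straight or bent, and let $0\le s<\theta b$. If the index of a state $x^*$ is at least that of every state in $N(s)$, then*
$$K_b(\mathcal D,\mu)\ge(b+|x^*|)^{-C}e^{s-a\cdot x^*}.$$

**PROOF.** Let $k-1$ be the largest index in $N(s)$. Then $k\le n$, because $N(s)$ misses $B_b$. Since $x^*\in D_{k-1}$, Lemma 1(ii) gives
$$P(A_{k-1})\ge\frac{e^{-a\cdot x^*}}{C(1+|x^*|)}.$$

Let $\sigma$ be the first time at which $a\cdot X>s$. Let $F$ be the event that $\sigma<T$ and that $X$ stays in $N$ before $\sigma$. On $F$ the path avoids $D_k$ before $\sigma$, so $F$ is determined by the history up to $\tau_k\wedge T$. By Lemma 5(ii) and the Cauchy–Schwarz inequality,
$$b^{-C}\gamma\le P(F\cap A_n)=E[h(X_{\tau_k});A_k\cap F]\le\sqrt{H_kP(F)} .$$
Lemma 1(ii) and (1) give $P(F)\le b^Ce^{-s}$, so $H_k\ge b^{-C}\gamma^2e^s$. Now apply Lemma 2(i). □

### 3.3. Conflicting Pairs

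In this subsection, primes mark quantities belonging to a second rate vector $\mu'$.

**THEOREM 2.** *Fix a compact set of bent rate vectors, all with the same $i$ and $j$. If two of its members satisfy $r'<r$ and $u<u'\le\bar u$, then for every threshold system $\mathcal D$,*
$$\max\{K_b(\mathcal D,\mu),K_b(\mathcal D,\mu')\}\ge b^{-C}\exp\big(\kappa(r-r')(u'-u)\,b-C|\mu-\mu'|\sqrt b\big).$$

**PROOF.** Let $\kappa_0$ be the constant of Lemma 4(iii), reduced so that $\kappa_0(r-r')\le1$ throughout the compact set. Put
$$\ell=\frac{u+u'}2,\qquad g=\frac{\kappa_0(r-r')(u'-u)\,b}4,$$
and consider the two initial stretches
$$S=\{x\in N:f(x)\le\ell b\},\qquad S'=\{x\in N':f'(x)\le\ell b-g\}.$$
Lemma 6 applies to each of them, because $0\le g\le\ell b$ and $\ell<u'\le\bar u$.

The linear form $f-f'$ has coefficient $0$ at station $i$ and $r-r'$ at station $j$. All its coefficients are at most $C|\mu-\mu'|$ in absolute value. A displacement of the size in (8) therefore changes it by at most $\zeta=C|\mu-\mu'|\sqrt b$.

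Since $\ell<u'$, every state in $S'$ is within $C\sqrt b$ of axis $i$. Hence
$$f(x)\le\ell b-g+\zeta\qquad\text{on }S'.\tag{9}$$
Now let $x\in S$, with $f(x)=sb$. By (8) and Lemma 4(iii),
$$f'(x)\le\big(s-\kappa_0(r-r')(s-u)^+\big)b+\zeta .$$
The right side is nondecreasing in $s$, and $s\le\ell$. Hence
$$f'(x)\le\ell b-2g+\zeta\qquad\text{on }S.\tag{10}$$

Let $x^*$ have the largest index in $S\cup S'$. If $x^*\in S'$, apply Lemma 6 to $\mu$ and $S$. By (9), the cost at $\mu$ is at least $b^{-C}e^{a_i(g-\zeta)}$. If $x^*\in S$, apply it to $\mu'$ and $S'$. By (10), the cost at $\mu'$ is at least $b^{-C}e^{a_i'(g-\zeta)}$. □

**THEOREM 3.** *For every threshold system, the bent rate vectors at which it is efficient form a set of Lebesgue measure zero.*

**PROOF.** Cover the bent region by countably many small closed balls. By Lemma 4(iv), we may assume that on each ball $r$ and $u$ are part of a coordinate system, and that $u'\le\bar u$ for any two of its points.

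Fix a ball, and take the image under $(r,u)$ of its points at which the system is efficient. By Theorem 2, this image contains no two points with $r'<r$ and $u<u'$. The inequalities are strict, so the same is true of its closure. The closure therefore meets each line $r+u=\text{constant}$ at most once, and it is null by Fubini's theorem. Its preimage in the ball is then null as well. □

### 3.4. The Dichotomy

**THEOREM 4.** *For a network and a set $B$ as in §1.1, the following are equivalent.*

*(a) $\mathrm{conv}(B)=\{x\ge0:c\cdot x\ge1\}$ for some route-monotone $c$.*

*(b) Some threshold system has polynomially bounded cost at every $\mu$.*

*(c) Some countable collection of threshold systems contains, for almost every $\mu$, a member that is efficient at $\mu$.*

*(d) No rate vector is bent.*

**PROOF.** Theorem 1 shows that (a) implies (b), and (b) clearly implies (c). The bent region is open, so Theorem 3 shows that (c) implies (d).

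Suppose that (a) fails. By Lemma 4(i), it suffices to find a nonempty open set of rate vectors that are not straight. We may work with $a$, which ranges over all of $(0,\infty)^d$.

If some vertex $v\in V$ lies on no axis, take the vectors $a$ for which $v$ is the unique minimizer. They form a nonempty open set, and none is straight.

Otherwise every vertex lies on an axis. Then $\mathrm{conv}(B)=\{x\ge0:c\cdot x\ge1\}$ for some $c\ge0$, and the vertices are the points $e_l/c_l$ with $c_l>0$. Since (a) fails, there are stations with $p_{li}>0$ and $c_l<c_i$. Choose $\bar a$ with $\bar a_i=c_i$, with $\bar a_j>c_j$ for all $j\ne i$, and with $\bar a_l<c_i$. For $a=t\bar a$ the unique minimizer is $e_i/c_i$. For large $t$ we also have $q_{li}(e^{a_i}-1)>e^{a_l}-1$. So (7) fails throughout a neighborhood of $t\bar a$. □

## 4. APPROXIMATELY KNOWN RATES

Suppose now that the rates are known to lie near a nominal vector $\mu^0$, whose associated quantities carry the superscript $0$. The best cost that can be guaranteed is
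$$K_b^*(\varepsilon)=\inf_{\mathcal D}\ \sup_{|\mu-\mu^0|\le\varepsilon}K_b(\mathcal D,\mu).$$

The product-form thresholds of Blanchet et al. (2011), computed at $\mu^0$, are level sets of $a^0\cdot x$. Call a system *flat* if each intermediate threshold has the form $\{a^0\cdot x\ge t\}\cup B_b$. We compare flat systems with thresholds that curve around the nominal path. These are given by (3) with
$$W(x)=a^0\cdot x-\eta\,\omega(\Delta^0(x)),\qquad n=\lceil\theta^0b\rceil,\tag{11}$$
where $\eta>0$ is a small constant. They do not depend on $\varepsilon$.

**THEOREM 5.** *Let $\mu^0$ be straight or bent. There is an $\varepsilon_0>0$ such that the following hold for all large $b$, uniformly in $0\le\varepsilon\le\varepsilon_0$.*

*(i) If $\mu^0$ is straight, then $K_b^*(\varepsilon)\le b^C$.*

*(ii) If $\mu^0$ is bent, then $b^{-C}e^{\kappa\varepsilon^2b}\le K_b^*(\varepsilon)\le b^Ce^{C\varepsilon^2b}$.*

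*(iii) If $d\ge2$, every flat system has cost at least $b^{-C}e^{\kappa\varepsilon b}$ at some $\mu$ with $|\mu-\mu^0|\le\varepsilon$.*

*The upper bounds are attained by (11).*

**PROOF.** We work in a closed ball around $\mu^0$ on which the type (straight or bent), the vertex $v$ and the initial axis $i$ are constant. Let $\kappa_1$ be the constant in the exponent of Lemma 5(i) on this ball, and take $\eta=\min(1,\kappa_1/4)$.

*Upper bounds.* Extend $\Phi^0$ to be constant on either side of $[0,\theta^0]$. For $|\mu-\mu^0|\le\varepsilon$, put
$$\psi(t)=t+(a-a^0)\cdot b\,\Phi^0(t/b).$$
Then $\psi(0)=0$ and $\psi(\theta^0b)=\theta b$. The function $\psi(t)-t$ is $C\varepsilon$-Lipschitz, so $\psi$ is increasing when $\varepsilon_0$ is small.

Fix $x$, write $\Delta^0=\Delta^0(x)$, and let $b\Phi^0(s)$ be a nearest point of the nominal curve. Then $|W(x)-bs|\le C\Delta^0$. So $\psi(W(x))-W(x)$ is within $C\varepsilon\Delta^0$ of $(a-a^0)\cdot b\Phi^0(s)$, and hence within $C\varepsilon\Delta^0$ of $(a-a^0)\cdot x$. That is,
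$$\big|\psi(W(x))-a\cdot x+\eta\,\omega(\Delta^0)\big|\le C\varepsilon\Delta^0 .$$
For small $\varepsilon_0$ the right side is at most $\eta\,\omega(\Delta^0)+L_0$. Here $L_0=0$ in the straight case, and $L_0$ is a large enough constant multiple of $\varepsilon^2b$ in the bent case. Thus
$$a\cdot x-2\eta\,\omega(\Delta^0)-L_0\le\psi(W(x))\le a\cdot x+L_0 .\tag{12}$$

In the straight case the true and nominal curves are the same segment, so $\Delta^0=\Delta(x)$. In the bent case Lemma 4(ii) gives $\Delta^0\le\Delta(x)+C\varepsilon b$, and therefore $\omega(\Delta^0)\le4\omega(\Delta(x))+C\varepsilon^2b$. In both cases,
$$2\eta\,\omega(\Delta^0)\le2\kappa_1\omega(\Delta(x))+L_0 .$$
Lemma 5(i) and (12) now give
$$\nu(x)h(x)^2\le(b+|x|)^C\gamma^2e^{a\cdot x-2\kappa_1\omega(\Delta(x))}\le(b+|x|)^C\gamma^2e^{\psi(W(x))+2L_0}.$$
Lemma 3 applies with $L=2L_0$, and both upper bounds follow.

*Lower bound in (ii).* For $\varepsilon=0$ use $K_b\ge1/2$. Otherwise, Lemma 4(iv) provides $\mu$ and $\mu'$ within $\varepsilon$ of $\mu^0$ with $r-r'=u'-u=\kappa\varepsilon$ and $u'\le\bar u$. The exponent in Theorem 2 is then at least $\kappa\varepsilon^2b-C\varepsilon\sqrt b$, which is at least $\kappa\varepsilon^2b/2$ minus a constant.

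*Part (iii).* Choose $s_0>0$ so that, for all rates in the ball, $\Phi$ stays on axis $i$ until beyond $s_0$. Take $l\ne i$ and $\mu=\mu^0-\varepsilon e_l$. Then $a_l\le(1-\kappa\varepsilon)a_l^0$, and the other coordinates of $a$ and $a^0$ agree. By (8), every state in $N(s_0b)$ has $x_l\le C\sqrt b$, and so satisfies
$$a^0\cdot x\le s_0b+C\varepsilon\sqrt b .$$
Let $x^*$ be the first state on axis $l$ at which $a^0\cdot x$ exceeds this bound. In a flat system its index is at least that of every state in $N(s_0b)$. For large $b$, we have $a\cdot x^*\le s_0b-\kappa\varepsilon b+C$. Lemma 6 completes the proof. □

## 5. EXAMPLES

### 5.1. Two Queues in Tandem

Consider the example of the introduction, in which $B=\{x_2\ge1\}$. The weights $c=(0,1)$ are not route-monotone, so no thresholds serve all rates.

Suppose first that $\rho_1\le\rho_2$. Then $\theta=a_2\le a_1$, and Theorem 1 applies with $c=(1,1)$. Thresholds on the total population, followed by the overflow set itself, have polynomial cost at all these rates.

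If $\rho_1>\rho_2$, then (6) gives $t_1=1/\delta_1>t_2=1/\delta_2$. Every such rate vector is bent, with
$$r=\frac{\log\rho_2}{\log\rho_1},\qquad u=1-\frac{\rho_1^{-1}-1}{\rho_2^{-1}-1},\qquad\bar u=r>1 .$$
By Theorem 3, any fixed thresholds are inefficient at almost all rates that make the first queue the bottleneck.

Theorem 2 also gives explicit pairs. The utilizations $(3/4,1/2)$ used by Glasserman et al. (1999) have $r\approx2.41$ and $u=2/3$. The utilizations $(1/4,1/16)$ have $r'=2$ and $u'=4/5$. For each large $b$, any thresholds have exponentially large cost at one of these two points.

### 5.2. Separate and Shared Buffers

Suppose that station $l$ has a buffer of size $\beta_lb$, and that the rare event is the overflow of any buffer. The hull of $B$ is $\{x\ge0:\sum_lx_l/\beta_l\ge1\}$. Thresholds serving all rates exist if and only if $\beta_l\le\beta_j$ whenever $p_{lj}>0$. In that case they can be placed on the sum of the relative occupancies $x_l/\beta_l$, although the event is defined by their maximum.

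If a group of stations shares one buffer, such thresholds exist if and only if no other station feeds the group. If the rare event is that two or more specified buffers are full simultaneously, the only vertex lies on no axis, and such thresholds never exist.

## 6. CONCLUDING REMARKS

Glasserman et al. (1999) closed by suggesting that splitting in several dimensions requires some understanding of how the rare event occurs. For Jackson networks and increasing polyhedral overflow sets, our results say how much. Under condition (a) of Theorem 4, the thresholds need no information about the service rates. Around a straight rate vector they need the rates only to a fixed precision. Around a bent one, polynomial cost requires precision of order $\sqrt{(\log b)/b}$, and thresholds curved around the nominal path need no more.

The results are asymptotic, and the constants in the exponential lower bounds can be small. Those bounds concern nested sets of states and factors set before the run. They do not cover methods that redraw their thresholds during the run or that allocate effort among cells that are not nested. For fixed-effort splitting with multinomial resampling, the relative variance in the central limit theorem is $\sum_k(P(A_{k-1})H_k/\gamma^2-1)$ (Cérou et al. 2006). Lemma 6 is proved by bounding one term of this sum, so the obstruction applies to that variance as well. We have not proved a corresponding statement for a finite number of paths.

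When the rates are known, Jackson networks admit faster special-purpose algorithms (Blanchet 2013). They serve here as a test case for general-purpose methods: a rule that derives thresholds from the transition graph and the rare set alone cannot be efficient on any class of models that includes the tandem example of §5.1 at all its rates.

## APPENDIX: PROOFS

**PROOF OF LEMMA 1.** We use the standard coupling. Drive the network by Poisson clocks, one for each external stream and one of rate $\mu_l$ at each station. Each ring at a station carries a routing mark, and moves a customer if the station is nonempty.

Let $X$ start at $x$ and $Z$ start empty, with the same clocks. Then $X\ge Z$. The difference changes only at a ring where $X_l>0=Z_l$, and then one of its units follows the mark. So for route-monotone $c$,
$$c\cdot X_t\le c\cdot x+c\cdot Z_t .\tag{13}$$

Divide time into the cycles of $Z$, each an idle period followed by a busy period. Suppose that $X\ne Z$ when a cycle starts. With probability at least $\kappa$, the next $d$ or fewer rings carry a unit of the difference out of the network. Let $J$ be the number of the first cycle at whose end $X=Z$. Then $EJ\le1+|x|/\kappa$, and $T$ occurs no later than the end of cycle $J$. Wald's identity gives (i).

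The expected time spent at $x$ during a cycle is $\nu(x)/|\lambda|$. Given a visit to $x$, this time has mean at least $\kappa$ and at most $E_xT$. This gives (ii).

By (13), the event in (iii) requires $Z$ to visit $\{y:c\cdot y\ge s\}$ during one of its first $J$ cycles. The event $\{J\ge k\}$ is determined when cycle $k$ starts. The probability is therefore at most $EJ$ times the probability of such a visit in one cycle, and (iii) follows from (ii). □

**PROOF OF LEMMA 4.** The structure of the fluid path is classical (Chen and Mandelbaum 1991); we derive what we need.

The spectral radius of $\tilde{\mathbf P}$ is less than one. Hence (6) has a unique solution, which is Lipschitz in $t\delta$ and is the limit of the iterates started from $0$. Each iterate is nonnegative, nondecreasing and concave in $t$, so $z$ is too. Therefore $U(t)=t\delta-z(t)$ is convex and nonnegative, with $U(0)=0$. It follows that $U_l$ vanishes on $[0,t_l]$ and is strictly increasing afterwards. By (6), $\phi\ge0$, and $\phi_l=0$ wherever $U_l>0$.

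Put $\mathbf G=\mathbf Q^{-1}\ge0$, so that $z=\mathbf G(v-\phi)$. We have shown that
$$(\mathbf G\phi(t))_l=(\mathbf Gv)_l-t\delta_l\quad(t\le t_l),\qquad\phi_l(t)=0\quad(t\ge t_l).\tag{14}$$
In particular $t_l\le(\mathbf Gv)_l/\delta_l$. So $\phi$ vanishes after a bounded time, and it is locally Lipschitz in $\mu$. All principal minors of $\mathbf G$ are positive, since $\mathbf Q$ is a nonsingular M-matrix. Thus (14) determines $\phi$ as an affine function between consecutive values among $0,t_1,\dots,t_d$.

*Part (ii).* Consider one affine piece before time $\max_lt_l$. Define $\alpha_l\in[0,a_l]$ by $\dot z_l=\Lambda_l(e^{\alpha_l}-1)$, and put $\alpha_0=0$. Then $\alpha_l=a_l$ if $t<t_l$, and $\dot\phi_l=0$ if $t>t_l$. Hence $a\cdot\dot\phi=\alpha\cdot\dot\phi$.

Let $F_{lj}$, $0\le l,j\le d$, be the equilibrium flow from $l$ to $j$ in the reversed network, with $0$ denoting the outside. Flow is conserved at every node, so
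$$a\cdot\dot\phi=\sum_{l,j}F_{lj}(e^{\alpha_l}-1)(\alpha_j-\alpha_l)=\sum_{l,j}F_{lj}\big[e^{\alpha_l}(\alpha_j-\alpha_l)-(e^{\alpha_j}-e^{\alpha_l})\big].$$
Each bracket is negative unless $\alpha_l=\alpha_j$, and the flow graph is connected. The vector $\alpha$ ranges over a compact set that excludes $0$. Hence $a\cdot\dot\phi\le-\kappa$. Since $|\dot\phi|\le C$, this proves (ii).

*Part (i).* Suppose that only $t_i$ is positive. Then $v$ lies on axis $i$, and (14) gives
$$U_l(t)=t(\delta_l-\delta_iG_{li}/G_{ii})\qquad(t\le t_i).$$
Therefore
$$\delta_iG_{li}/G_{ii}<\delta_l\qquad(l\ne i).\tag{15}$$
Conversely, if $v$ lies on axis $i$ and (15) holds, the same formula solves (6) for small $t$, and $\mu$ is straight. Now $G_{li}=\Lambda_l[(\mathbf I-\mathbf P)^{-1}]_{li}/\Lambda_i$, so $G_{li}/G_{ii}=\Lambda_lq_{li}/\Lambda_i$. Thus (15) is (7), which is an open condition. Openness of the bent region is shown below.

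If $\mu$ is neither straight nor bent, then $v$ is not unique, or two utilizations agree, or $t_l=t_j=t>0$ for some $l\ne j$. The first two possibilities confine $a$ to finitely many hyperplanes. In the third, let $I$ be the set of stations whose times exceed $t$. On the $|I|+2$ coordinates in $I\cup\{l,j\}$, (14) expresses $\delta$ as a combination of $\mathbf Gv$ and $|I|$ columns of $\mathbf G$. This confines $\delta$ to finitely many proper subspaces. So the exceptional set is null.

*Parts (iii) and (iv).* Let $\mu$ be bent, and let $t_*$ be the largest of $0$ and the $t_l$ with $l\ne i,j$. On $[t_j,t_i]$, (14) gives $\phi(t)=\delta_i(t_i-t)e_i/G_{ii}$. Put $u=\phi_i(t_j)$ and $\bar u=f(\phi(t_*))$. Since $U_j$ increases on $[t_j,t_i]$, we have $G_{ii}\delta_j-G_{ji}\delta_i>0$. On $[t_*,t_j]$ the path lies in the $(i,j)$-plane, and
$$\dot\phi_j=-\frac{G_{ii}\delta_j-G_{ji}\delta_i}{G_{ii}G_{jj}-G_{ij}G_{ji}}<0 .$$
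This proves (iii).

The vertex $v$ is locally constant. Each $t_l$ is upper semicontinuous in $\mu$, because $U_l(t)>0$ is an open condition. The times $t_i$ and $t_j$ are also lower semicontinuous, because $\phi_i$ and $\phi_j$ are positive just before them. So nearby vectors are bent with the same $i$ and $j$, and $t_j-t_*$ stays bounded away from zero. Since $a\cdot\dot\phi\le-\kappa$, so does $\bar u-u$.

Let $\chi=\delta_i/\delta_j$. Eliminating $t_j$ from coordinates $i$ and $j$ of (14) gives
$$u=\frac{(\mathbf Gv)_i-\chi(\mathbf Gv)_j}{G_{ii}-\chi G_{ji}},\qquad\frac{du}{d\chi}=\frac{-\delta_jt_j}{G_{ii}-\chi G_{ji}}<0 .$$
Finally, $\delta_l=\Lambda_l(e^{a_l}-1)$. The Jacobian of $(\log r,\log\chi)$ with respect to $(\log a_i,\log a_j)$ is therefore
$$\frac{a_j}{1-e^{-a_j}}-\frac{a_i}{1-e^{-a_i}} .$$
This is nonzero, because $t/(1-e^{-t})$ is strictly increasing and $a_i\ne a_j$. So $(r,u)$ can replace $(\mu_i,\mu_j)$ as local coordinates. □

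**PROOF OF LEMMA 5.** For a state $y\ne0$, let $\pi(y,s)$ be the probability that $\tilde X$, started at $y$, reaches distance at least $s$ from $b\Phi$ before it empties. We first show that, whenever $|y-bv|\le\kappa s$,
$$\pi(y,s)\le Ce^{-\kappa\min(s,\,s^2/b)},\tag{16}$$
$$\pi(y,s)\le C(1+|y|)e^{-\kappa s}\quad\text{if }\mu\text{ is straight}.\tag{17}$$

We use the reflection mapping theorem (Harrison and Reiman 1981; Chen and Yao 2001, §7.2). Let $\xi$ be a right-continuous path with left limits and $\xi(0)\ge0$. There is a unique nondecreasing $U$ with $U(0)=0$ such that $\xi+\mathbf QU\ge0$ and each $U_l$ increases only when $(\xi+\mathbf QU)_l=0$. The map $\xi\mapsto\xi+\mathbf QU$ is Lipschitz in the supremum norm on every interval $[0,t]$, with a constant depending only on $\mathbf Q$.

By the proof of Lemma 4, $b\phi(t/b)$ is the image of $bv-t\mathbf Q\delta$ under this map. The process $\tilde X$ is the image of $y-t\mathbf Q\delta+M_t$, where $M$ is its martingale part and $U_l$ is $\mu_l$ times the idle time of station $l$. Put $t^*=b\max_lt_l$. The martingale has bounded jumps occurring at a bounded rate, so Bernstein's inequality gives
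$$P\Big(\sup_{t\le t^*}|M_t|>\kappa s\Big)\le Ce^{-\kappa\min(s,\,s^2/b)} .$$
Off this event, $\tilde X$ stays within $s/2$ of $b\phi(t/b)$ up to time $t^*$, and then holds at most $s/2$ customers. To reach distance $s$ later, its population must rise by $s/2$. By Lemma 1(iii) for the reversed network, this happens before it empties with probability at most $Ce^{-\kappa s}$. This proves (16).

For (17), let $v$ lie on axis $i$. To reach distance $s$ from the segment $b\Phi$, either the total population or the population outside station $i$ must rise by $s/2$. Lemma 1(iii) handles the first possibility.

For the second, let $\hat Z$ be the network on the stations $l\ne i$, started empty and driven by the clocks of $\tilde X$, in which every ring at $i$ is effective and customers routed to $i$ leave. It is a Jackson network with throughputs $\Lambda_l+\delta_iG_{li}/G_{ii}$, and it is stable by (15). No ring increases $\sum_{l\ne i}(\tilde X_l-\hat Z_l)^+$. So the second possibility requires $|\hat Z|$ to reach $s/2$ before $\tilde X$ empties. By Lemma 1(i), the expected number of cycles of $\hat Z$ begun by then is at most $C(1+|y|)$. By Lemma 1(ii), each reaches $s/2$ with conditional probability at most $Ce^{-\kappa s}$. This proves (17).

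*Part (i).* The case $x=0$ is trivial. For nonzero $x$ and $y$, let $\Gamma(x,y)$ be the expected time that $X$, started at $x$, spends at $y$ before it empties. Define $\tilde\Gamma$ likewise for $\tilde X$. Time reversal gives $\nu(x)\Gamma(x,y)=\nu(y)\tilde\Gamma(y,x)$; Blanchet et al. (2011) use a similar identity to bound $h$. Since $h(x)\le C\sum_{y\in B_b}\Gamma(x,y)$, Lemma 1(i) yields
$$\nu(x)h(x)\le C(1+|x|)\sum_{y\in B_b}\nu(y)\,\pi(y,\Delta(x)).$$
Write a point of $B$ as a convex combination of vertices plus a nonnegative vector. Since $v$ is the unique minimizer, this shows that
$$\nu(y)\le e^{-\theta b-\kappa|y-bv|}\qquad(y\in B_b).$$
Hence the terms with $|y-bv|>\kappa\Delta(x)$ sum to at most $Ce^{-\theta b-\kappa\Delta(x)}$. Bound the remaining terms by (16) or (17), and use (2).

*Part (ii).* Take $y=\lceil bv\rceil$. By (16), we can choose $C_0$ so that $\tilde X$, started at $y$, stays in $N$ until it empties with probability $\tilde p\ge1/2$. Consider the time that $X$, started empty, spends at $y$ before leaving $N$ and before $T$. By the cycle formula and time reversal, its mean is $\tilde p\,\nu(y)/|\lambda|$. This mean is at most $E_yT\le Cb$ times the probability in (ii). Since $\nu(y)\ge\kappa e^{-\theta b}$, the result follows from (2). □

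## REFERENCES

Anantharam, V., P. Heidelberger, P. Tsoucas. 1990. Analysis of rare events in continuous time Markov chains via time reversal and fluid approximation. IBM Research Report RC 16280, Yorktown Heights, NY.

Blanchet, J. 2013. Optimal sampling of overflow paths in Jackson networks. *Math. Oper. Res.* **38** 698–719.

Blanchet, J., K. Leder, Y. Shi. 2011. Analysis of a splitting estimator for rare event probabilities in Jackson networks. *Stochastic Systems* **1** 306–339.

Budde, C. E., P. R. D'Argenio, A. Hartmanns. 2019. Automated compositional importance splitting. *Sci. Comput. Programming* **174** 90–108.

Cérou, F., P. Del Moral, F. Le Gland, P. Lezaud. 2006. Genetic genealogical models in rare event analysis. *ALEA* **1** 181–203.

Cérou, F., S. Martel, M. Rousset. 2022. Fluctuations of rare event simulation with Monte Carlo splitting in the small noise asymptotics. Preprint.

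Chen, H., A. Mandelbaum. 1991. Discrete flow networks: bottleneck analysis and fluid approximations. *Math. Oper. Res.* **16** 408–446.

Chen, H., D. D. Yao. 2001. *Fundamentals of Queueing Networks*. Springer, New York.

Dean, T., P. Dupuis. 2009. Splitting for rare event simulation: a large deviation approach to design and analysis. *Stochastic Process. Appl.* **119** 562–587.

Dengler, G., C. E. Budde, L. Carnevali. 2026. A taxonomy of distance metrics for time-sensitive importance splitting: timer bounds, resampling, and the global age. arXiv:2607.17939.

Garvels, M. J. J., J. C. W. van Ommeren, D. P. Kroese. 2002. On the importance function in splitting simulation. *European Trans. Telecommunications* **13** 363–371.

Glasserman, P., P. Heidelberger, P. Shahabuddin, T. Zajic. 1998. A large deviations perspective on the efficiency of multilevel splitting. *IEEE Trans. Automat. Control* **43** 1666–1679.

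Glasserman, P., P. Heidelberger, P. Shahabuddin, T. Zajic. 1999. Multilevel splitting for estimating rare event probabilities. *Oper. Res.* **47** 585–600.

Harrison, J. M., M. I. Reiman. 1981. Reflected Brownian motion on an orthant. *Ann. Probab.* **9** 302–308.

Kelly, F. P. 1979. *Reversibility and Stochastic Networks*. Wiley, Chichester, UK.
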